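\documentclass[11pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\id}{\mathbf 1}
\newcommand{\ot}{\otimes}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\fF}{\mathfrak F}
\newcommand{\fn}{\mathfrak n}
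\newcommand{\sD}{\mathsf D}
\newcommand{\sP}{\mathsf P}
\newcommand{\sH}{\mathsf H}

\title{\large\bfseries On the Second-Order Asymptotics of Entanglement-Assisted\\ Quantum Source-Channel Coding \& a Benefit of Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3\baselineskip}

\begin{abstract}
Abdelhadi and Renes showed that the second-order cost of compressing a quantum source is governed by $\Phi^{-1}(\sqrt{1-\eps})$, where a classical source would give $\Phi^{-1}(1-\eps)$ [arXiv:1905.08268].
We determine what becomes of this law when the link is noisy.
For every finite-dimensional i.i.d.\ source of nonzero entropy variance and every finite-dimensional memoryless channel of nonzero capacity, assisted by arbitrary shared entanglement, we find the $\sqrt n$ term in the number of source copies that $n$ channel uses can carry at fixed entanglement fidelity.
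It is given by a blocklength-free optimization over finitely many bosonic modes, which we solve in closed form for the depolarizing, dephasing, erasure, and amplitude damping channels, among others.
Unlike its classical counterpart, the answer depends on more than the capacity and dispersion of the channel.
It also depends on how well the sender can keep the environment from learning how the channel performed.
One consequence is that noise can help: for each such source and each fixed error, sufficiently weak amplitude damping outperforms a noiseless channel of the same capacity by order $\sqrt n$ copies.
\end{abstract}

\section{Introduction}
A basic question of information theory is how many copies of a source can be sent through $n$ uses of a noisy channel.
For a quantum source $\rho$ and an entanglement-assisted channel, the answer to first order is $nC/2H(\rho)$~\cite{DHW}, where $H$ is the von Neumann entropy and $C$ the entanglement-assisted classical capacity.
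It is attained by compressing the source~\cite{Schumacher} and then applying a channel code~\cite{BSST}.

For each of these two stages the next term is now known.
Abdelhadi and Renes~\cite{AR} used the partially smoothed min-entropy of Anshu \emph{et al.}~\cite{ABJT} to close a gap in the bounds of Datta and Leditzky~\cite{DL}.
They showed that the smallest dimension $M$ which stores $\rho^{\ot k}$ with squared fidelity $1-\eps$ satisfies
\begin{equation}\label{eq:AR}
\log M=kH(\rho)+\sqrt{kV(\rho)}\,\Phi^{-1}(\sqrt{1-\eps})+O(\log k)\,,
\end{equation}
where $V(\rho)$ is the entropy variance and $\Phi$ the standard normal distribution function.
Farber and Gour have since found the exact one-shot optimum~\cite{FG}.
On the channel side, the Gaussian approximation of Datta, Tomamichel, and Wilde~\cite{DTW} was recently shown to be tight for all channels~\cite{EA1,EA2}.

Putting source and channel together is a further problem, because a joint code can offset an unusually informative source word against an unusually good run of the channel.
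Classically, for a channel with a single dispersion, the optimal success probability tends to $\Pr[S\le r+Z]$~\cite{WIK,KV}.
Here $S$ and $Z$ are independent Gaussian variables describing the fluctuations of source and channel, and $r\sqrt n$ is the margin below capacity.
Yaguchi and Hayashi treated channels with several dispersions~\cite{YH}, and Khanian \emph{et al.}\ extended the theory to classical sources sent over classical-quantum channels~\cite{KHLSS}.
To our knowledge, the second-order term for a non-uniform quantum source and a noisy channel has not been determined.

The square root in \eqref{eq:AR} indicates why the quantum problem is different.
The eigenspaces of the source contribute amplitudes to the fidelity, and these add only to the extent that they leave all discarded systems in the same state.
A large eigenspace gets through only when the channel performs well.
If the environment can tell how the channel performed, then successful transmissions of large and small eigenspaces leave it in different states, and fidelity is lost.
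We therefore have to find out how much of this information can be withheld from the environment.

\paragraph{Outline \& Contributions}
\begin{itemize}
\item In Section~\ref{sec:red} we bound the optimal one-shot fidelity from both sides by the length of an average of vectors, one for each eigenspace of the source.

\item In Section~\ref{sec:asym} we prove the main result, Theorem~\ref{thm:main}.
For all finite-dimensional sources with $V(\rho)>0$ and channels with $C>0$, the optimal number $k^\star$ of copies satisfies
\begin{equation}\label{eq:main}
2H(\rho)\,k^\star(n,\eps)=nC-\sqrt n\,\Psi^{-1}(\sqrt{1-\eps})+o(\sqrt n)\,.
\end{equation}
The function $\Psi$ is defined by a Gaussian model built from a single use of the channel.
The optimal codes perturb the channel input in superposition.
This masks all fluctuations in the environment except those of observables whose mean does not depend on the input.
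The converse shows that no code can mask more.

\item In Section~\ref{sec:app} we evaluate $\Psi$ for two classes of channels with a unique optimal input.
With $S'$ an independent copy of $S$, the results are
\[
\Psi(r)^2=\Pr[\max(S,S')\le r+Z]\qquad\text{and}\qquad \Psi(r)=\E_S\sqrt{\Pr\nolimits_Z[S\le r+Z]}\,.
\]
The first class contains the depolarizing, dephasing, and erasure channels, the second the amplitude damping channel.
It follows that two qubit channels of equal capacity and dispersion can differ at second order, and that a noisy channel can beat a noiseless one of equal capacity at any prescribed error.
\end{itemize}

The codes use embezzling states, and we make no claim about codes restricted to maximally entangled states or to no assistance.

\section{Mathematical setup}\label{sec:def}
Logarithms are natural and are taken on the support of their argument.
Sources, channels, and shared states are finite-dimensional.
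For a vector $\psi$ of several systems, $\psi_B$ is the marginal of $\ket\psi\bra\psi$ on $B$.
Identity factors are omitted, $\{Z\ge s\}$ denotes a spectral projector, and a contraction is an operator of norm at most one.
We write $V(\rho)=\tr[\rho(\log\rho)^2]-H(\rho)^2$, and $D(\cdot,\cdot)$ for the relative entropy.
We often use that an $n$th tensor power has only $\poly(n)$ distinct eigenvalues.

\begin{definition}[Source-channel codes]
Let $\phi_{RQ}$ purify a state $\rho_Q$, and let $\cN$ be a channel from $A$ to $B$.
A code consists of a state $\mu_{A_0B_0}$ shared by Alice and Bob, a channel $\mathcal E$ from $QA_0$ to $A$, and a channel $\mathcal D$ from $BB_0$ to $Q$.
Its fidelity is $\bra\phi\mathcal D\circ\cN\circ\mathcal E(\phi\ot\mu)\ket\phi^{1/2}$, and $F^\star(\rho,\cN)$ is the supremum over all codes.
The largest $k$ with $F^\star(\rho^{\ot k},\cN^{\ot n})^2\ge1-\eps$ is denoted $k^\star(n,\eps)$.
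\end{definition}

Note that $F^\star(\rho^{\ot k},\cN^{\ot n})$ is nonincreasing in $k$, since Alice can add a dummy copy.

We work with a particular dilation of $\cN$.
Shrink $B$ so that $\cN(\id)>0$.
Decompose $A=\bigoplus_jA_j$ into irreducible subspaces of the $*$-algebra generated by the operators $\cN^*(X)$, with projectors $P_j$.
Let $U_j:A_j\to BE_j$ be a minimal isometric dilation of the restriction $\cN_j$ of $\cN$ to $A_j$.
Then $U=\sum_jU_jP_j$ dilates $\cN$, with environment $E=\bigoplus_jE_j$.
``Block diagonal'' always refers to the index $j$.
For an operator $\theta$ on $A$, let $\theta_B$ and $\theta_E$ be the marginals of $U\theta U^*$.
The capacity is
\[
C=\max_\theta I(\theta)\,,\qquad I(\theta)=H(\theta)+H(\theta_B)-H(\theta_E)\,.
\]
Let $\Pi$ be the set of block diagonal states attaining the maximum.
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:struct}
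There are full-rank states $\sigma$ on $B$ and $\omega_j$ on $A_j$, and numbers $C_j\le C$, such that $\omega=\bigoplus_j\omega_j$ and $\sD=\sum_jC_jP_j$ satisfy
\begin{equation}\label{eq:kkt}
U^*(\log\omega_E-\log\sigma)U=\log\omega+\sD\,.
\end{equation}
The set $\Pi$ is nonempty.
Each $\theta\in\Pi$ has $\theta_B=\sigma$ and is of the form $\bigoplus_jp_j\omega_j$, with $C_j=C$ whenever $p_j>0$.
\end{lemma}

\begin{definition}[Exposed observables]
$\cY$ is the real vector space of block diagonal Hermitian operators $Y$ on $E$ with $U^*YU=0$.
\end{definition}

These observables have mean zero whatever Alice sends.
Their fluctuations will be described by bosonic fields.
For a finite-dimensional Hilbert space $\mathfrak h$, let $\fF(\mathfrak h)$ be the symmetric Fock space, with vacuum $\Omega$, fields $Z(v)=a(v)+a^*(v)$, and Weyl operators $W(v)=e^{iZ(v)}$.
Thus
\begin{equation}\label{eq:weyl}
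W(u)W(v)=e^{-i\im\ip uv}\,W(u+v)\,,\qquad \bra\Omega W(v)\ket\Omega=e^{-\|v\|^2/2}\,.
\end{equation}

\begin{definition}[Gaussian model]\label{def:model}
For $\theta=\bigoplus_jp_j\omega_j\in\Pi$, purify $\omega_j$ on $A_j'A_j$ with $A_j'\cong A_j$, and put $A'=\bigoplus_jA_j'$.
Set $\ket\theta=\sum_j\sqrt{p_j}\ket{\omega_j}$ and
\begin{gather*}
\psi=U\ket\theta\,,\qquad L=\log\psi_E-\log\psi_{A'}-\log\psi_B-C\,,\qquad \ell=L\psi\,,\\
\fn=(\id-UU^*)\bigoplus_{j:\,p_j>0}A_j'BE_j\,,\qquad \cK=\{Y\psi:Y\in\cY\}\,.
\end{gather*}
On $\fF=\fF(\fn)$ let $Z=Z(\ell)$ and $\Omega_s=\{Z\ge s\}\Omega$.
\end{definition}

Here $\cK\subset\fn$ by the definition of $\cY$.
Also $\ell\in\fn$ by \eqref{eq:kkt}, since the terms $\log p_j$ in $L$ cancel and $\log\omega_j$ acts on $\ket{\omega_j}$ in the same way from either side.
In the vacuum, $Z$ is a centered Gaussian variable of variance $V_\theta=\|\ell\|^2$, which is the mutual information variance of~\cite{DTW}.
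Since $\bra\psi[Y,L]\ket\psi=\tr\psi_E[Y,\log\psi_E]=0$, the product $\ip v\ell$ is real for $v\in\cK$.
Hence $Z$ commutes with $W(v)$ for all $v\in\cK$.

\begin{definition}[Limiting fidelity]\label{def:psi}
A contraction $\hat K:\fF\to\fF\ot\mathbb C^d$ is \emph{admissible} if $\hat KW(v)=(W(v)\ot\id)\hat K$ for all $v\in\cK$.
For a unit vector $\tau\in\fF\ot\mathbb C^d$, with any finite $d$, let
\[
F_\theta(\tau,s)=\sup\{|\ip\tau{\hat K\Omega_s}|:\hat K\text{ admissible}\}\,.
\]
A \emph{profile} is a function $f(s)=\big(\sum_i\nu_iF_{\theta_i}(\tau_i,s)^2\big)^{1/2}$, where $\nu$ is a finite probability vector and $\theta_i\in\Pi$.
With $S$ a centered Gaussian variable of variance $V_{\rm s}=2CV(\rho)/H(\rho)$, define
\[
\Psi(r)=\sup_{\text{profiles }f}\E\,f(S-r)\,.
\]
\end{definition}

The number $F_\theta(\tau,s)$ is the Uhlmann fidelity~\cite{Uhlmann} between $\tau$ and $\Omega_s$ as seen by the exposed observables.
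It is at most $\|\Omega_s\|$.
It is nonincreasing in $s$, because the projectors $\{Z\ge s\}$ are admissible.
Profiles are therefore nonincreasing functions with values in $[0,1]$.

The link to $n$ channel uses is the quantum central limit theorem~\cite{GVV}, in the following elementary form.
Let $W_n(X)=(e^{iX/\sqrt n})^{\ot n}$.
Given a unit vector $\psi$, a \emph{Weyl polynomial} $\sP$ is a formal linear combination of words whose letters are Hermitian operators $X$ with $\bra\psi X\ket\psi=0$.
Substituting $W_n(X)$ for each letter gives $\sP_n$, and substituting $W(X\psi)$ gives $\sP_\infty$.
Expanding each word to second order on one copy and comparing with \eqref{eq:weyl} gives
\begin{equation}\label{eq:clt}
\bra{\psi^{\ot n}}\sP_n\ket{\psi^{\ot n}}\to\bra\Omega\sP_\infty\ket\Omega\,.
\end{equation}

The proofs use the following known results.
\begin{itemize}
\item[(F1)] If $C>0$, then $m$ uses of $\cN$ and shared entanglement simulate a noiseless channel on a number of qubits proportional to $m$, with diamond norm error tending to zero. This is~\cite{BSST} combined with teleportation.
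\item[(F2)] For finitely many bipartite pure states $\mu_y$ and any $\eta>0$, there is a bipartite pure state $\mu$ such that local unitaries take $\mu\ot\ket{00}$ to within $\eta$ of $\mu\ot\mu_y$, for each $y$~\cite{vDH}.
\item[(F3)] For a real subspace $\cK\subset\mathfrak h$, put $\cK'=\{w\in\mathfrak h:\im\ip vw=0\ \forall v\in\cK\}$. The commutant of $\{W(v):v\in\cK\}$ is the von Neumann algebra generated by $\{W(w):w\in\cK'\}$~\cite{Araki}.
\item[(F4)] If a channel $\mathcal T$ preserves the relative entropy of full-rank states $\vartheta,\omega$ with full-rank images, then $\mathcal T^*(\mathcal T(\vartheta)^{i\alpha}\mathcal T(\omega)^{-i\alpha})=\vartheta^{i\alpha}\omega^{-i\alpha}$ for all real $\alpha$~\cite{Petz}.
\end{itemize}

\section{Reduction to an average of vectors}\label{sec:red}
In this section $\rho$ and $\cN$ are arbitrary, $U$ is any dilation of $\cN$, and $A'$ is any auxiliary system.
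Let $t\in\mathcal T$ label the distinct nonzero eigenvalues of $\rho$, with multiplicities $M_t$ and total weights $\pi_t$.
Then $\ket\phi=\sum_t\sqrt{\pi_t}\ket{\phi_t}$, where $\phi_t$ is maximally entangled of rank $M_t$ and different $\phi_t$ have orthogonal supports on $R$.
For a vector $\xi$ on $A'A$ and an operator $K$ defined on $A'B$, set
\[
\beta(K,\xi)=\max_{\text{states }\varsigma}\tr[K^*K\,(\xi_{A'}\ot\varsigma_B)]\,.
\]
Applying a contraction on $A$ to $\xi$ can only decrease $\xi_{A'}$, and hence $\beta$.

The first bound is a version of the Matthews--Wehner converse~\cite{MW} that keeps track of the discarded systems.

\begin{prop}\label{prop:conv}
For every code there are systems $A'$ and $\cG$, unit vectors $\xi_t$ on $A'A$, and contractions $K_t:A'B\to\cG$ with $\beta(K_t,\xi_t)\le M_t^{-2}$, such that the fidelity of the code equals $\|\sum_t\pi_tK_tU\xi_t\|$.
\end{prop}
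\begin{proof}
Give the purification of $\mu$ to Alice, and dilate the encoder and decoder to isometries $J_1:QA_0\to A\cG_1$ and $J_2:BB_0\to Q\cG_2$.
Take $A'=R\cG_1B_0$, $\cG=\cG_1\cG_2$, $\xi_t=J_1\ket{\phi_t}\ket\mu$, and $K_t=\bra{\phi_t}J_2$.
The fidelity is the norm of $\bra\phi J_2UJ_1\ket\phi\ket\mu$, in which cross terms vanish by orthogonality on $R$.
The marginal of $\xi_t$ on $RB_0$ is $\phi_{t,R}\ot\mu_{B_0}$, so
\[
\tr[K_t^*K_t(\xi_{t,A'}\ot\varsigma)]=\bra{\phi_t}\,\phi_{t,R}\ot\mathcal D(\varsigma\ot\mu_{B_0})\,\ket{\phi_t}\le M_t^{-2}\,.\qedhere
\]
\end{proof}

In the other direction we combine coherent teleportation~\cite{Harrow}, position-based coding~\cite{AJW}, sequential decoding~\cite{Sen}, and embezzlement.

\begin{prop}\label{prop:ach}
Let $\cX$ be a finite set.
For $x\in\cX$ let $\xi_x$ be a unit vector on $A'A$, and put $\psi_x=U\xi_x$.
For each $t$ let $(c_{tx})_x$ be a unit vector, let $K_t:\mathbb C^{\cX}\ot A'B\to\cG$ be a contraction, and let $T_{tx}$ be projectors on $A'B$ with $M_t^2\tr[T_{tx}(\psi_{x,A'}\ot\psi_{x,B})]\le\delta^2$.
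Then, with an additional noiseless channel $\mathrm{id}$ of dimension $|\mathcal T||\cX|$,
\[
F^\star(\rho,\cN\ot\mathrm{id})\ge\Big\|\sum_{t,x}\pi_tc_{tx}K_t\big(\ket x\ot T_{tx}\psi_x\big)\Big\|-\delta\,.
\]
\end{prop}
\begin{proof}
Alice isometrically splits the source into the label $t$ and an index in $\{1,\dots,M_t\}$, and appends $\sum_xc_{tx}\ket x$.
First fix $y=(t,x)$ and drop these subscripts from $M,\xi,\psi,T$.
Suppose the parties share the state $\mu_y$ consisting of a maximally entangled state of rank $M$ and $M^2$ copies of $\xi$, on systems $A_i'A_i$ with $A_i'$ held by Bob.

Alice rotates the index and her half of the maximally entangled state into the Bell basis.
This produces $M^{-1}\sum_{m=1}^{M^2}\ket m\ot O_m\ket{\phi_t}$, where she holds $m$, Bob holds the half of $\phi_t$ outside $R$, and $O_m$ is a known unitary on his side.
Controlled on $m$, she swaps $A_1$ with $A_m$ and sends $A_1$.
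Let $\chi_m$ be the resulting state of the copies, $B$, and $E$.

Write $T_i$ for $T$ acting on $A_i'B$.
Bob coherently performs the measurement with operators $T_mT_{m-1}^\perp\cdots T_1^\perp$, completed by a failure outcome.
For $i\neq m$ the marginal of $\chi_m$ on $A_i'B$ is $\psi_{A'}\ot\psi_B$.
Induction with the orthogonal decomposition $\chi-T_i^\perp\chi'=T_i\chi+T_i^\perp(\chi-\chi')$ gives
\[
\|\chi_m-T_{m-1}^\perp\cdots T_1^\perp\chi_m\|^2\le\sum_{i<m}\|T_i\chi_m\|^2\le\delta^2\,.
\]
On outcome $m$, Bob undoes $O_m$ and swaps $A_1'$ with $A_m'$.
The swap turns $T_m\chi_m$ into $T\psi\ot\xi^{\ot(M^2-1)}$.
Put $\mu_y'=M^{-1}\sum_m\ket m\ket m\ot\xi^{\ot(M^2-1)}$.
The partial inner product of the final state with $\phi_t\ot\mu_y'$ is then within $\delta$ of $T\psi$.

Now apply (F2) to all the states $\mu_y$ and $\mu_y'$, embedded in common registers.
The parties start from $\mu$, embezzle $\mu_y$, run the above protocol, and finish with the inverse of the unitaries that embezzle $\mu_y'$.
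The partial inner product with $\phi_t\ot\mu\ot\ket{00}$ is a vector $w_{tx}$ within $\delta+2\eta$ of $T_{tx}\psi_x$.

All of this can be controlled on $y$.
Alice performs all of her operations and then sends the register $y$ through the noiseless channel, after which Bob performs his.
Lastly he applies an isometric extension of $K_t$ and recombines $t$ with the index.
Projecting onto $\phi$, onto $\mu\ot\ket{00}$, and onto the branch in which $K_t$ acted leaves $\sum_{t,x}\pi_tc_{tx}K_t(\ket x\ot w_{tx})$.
The norm of this vector is a lower bound on the fidelity, and $\eta$ is arbitrary.
\end{proof}

\section{Asymptotic expansion}\label{sec:asym}

\begin{theorem}\label{thm:main}
Let $H(\rho)>0$ and $C>0$.
If $(nC-2k_nH(\rho))/\sqrt n\to r$ and $\Psi$ is continuous at $r$, then
\[
\lim_{n\to\infty}F^\star(\rho^{\ot k_n},\cN^{\ot n})=\Psi(r)\,.
\]
If $V(\rho)>0$, then $\Psi$ is a continuous, strictly increasing bijection from $\mathbb R$ to $(0,1)$, and \eqref{eq:main} holds for every $\eps\in(0,1)$.
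\end{theorem}

We first show that the vectors of Proposition~\ref{prop:conv} can be aligned no better than in the Gaussian model.
We then show that every alignment possible in the model can be realized in Proposition~\ref{prop:ach}.

\subsection{What the environment must see}
Let $\omega'>0$ be block diagonal on $A$, and let $\sigma'$ be a full-rank state on $B$.
Set $h'=\log\omega'_E-\log\sigma'$ and $\sD'=U^*h'U-\log\omega'$, and expand in frequencies:
\[
\big(e^{i\alpha h'}Ue^{-i\alpha\log\omega'}\big)^{\ot n}=\sum_\lambda e^{i\alpha\lambda}U_\lambda\,,\qquad U[g]\coloneqq\sum_\lambda g(\lambda)U_\lambda\,.
\]
In particular $U[1]=U^{\ot n}$.
The frequency $\lambda$ plays the role of an information density.

\begin{lemma}\label{lem:spec}
If $|g|\le1$ and $g$ vanishes above $\lambda_0$, then $\|KU[g]\xi\|^2\le\poly(n)\,e^{\lambda_0}\beta(K,\xi)$ for all $\xi$ on $A'A^n$ and $K$ on $A'B^n$.
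\end{lemma}
\begin{proof}
Let $P^a,P^b,P^c$ be eigenprojectors of the $n$th tensor powers of $\omega',\sigma',\omega'_E$, with eigenvalues $a,b,c$.
The operator $U[g]$ is a combination, with coefficients of modulus at most one, of $\poly(n)$ operators $O=P^cP^bU^{\ot n}P^a$ with $c/ab\le e^{\lambda_0}$.
It is enough to treat one of them.
From $P^a\le\omega'^{\ot n}/a$ we get $\tr_{B^n}[OO^*]\le(c/a)\id$.

Write $\xi=(J\ot\id)\gamma$, where $\gamma=\sum_i\ket i\ket i$ and $JJ^*=\xi_{A'}$.
The marginal of $O\gamma$ on $E^n$ is $\tr_{B^n}[OO^*]$.
The complementary marginal has the same nonzero eigenvalues and is supported in $\id\ot P^b$, so it is at most $(c/ab)\,\id\ot\sigma'^{\ot n}$.
Conjugating by $J$ gives $(O\xi)_{A'B^n}\le e^{\lambda_0}\xi_{A'}\ot\sigma'^{\ot n}$.
\end{proof}

Next we show that only inputs with optimal empirical statistics contribute.
For an operator $G$ on $A$, let $\bar G=\frac1n\sum_{i=1}^nG_i$.
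Let $\Gamma_p$ be the sum of the projectors $P_{j_1}\ot\cdots\ot P_{j_n}$ over all sequences of type $p$.

\begin{lemma}\label{lem:loc}
Along a sequence of $n$, let $p_n\to p$ be types, $\xi_n=\Gamma_{p_n}\xi_n$ unit vectors, and $K_n$ contractions with $\beta(K_n,\xi_n)\le e^{-nC+o(n)}$.
Put $\theta=\bigoplus_jp_j\omega_j$.
If $\theta\notin\Pi$, then $K_nU^{\ot n}\xi_n\to0$.
If $\theta\in\Pi$, there are contractions $\Lambda_n$ on $A^n$, commuting with $\Gamma_{p_n}$, such that $\xi_n'=\Lambda_n\xi_n$ satisfies
\[
K_nU^{\ot n}(\xi_n-\xi_n')\to0\qquad\text{and}\qquad(\bar G-\tr[\theta G])\,\xi_n'\to0\quad\text{for all block diagonal }G\,.
\]
\end{lemma}
\begin{proof}
Fix a pair $(\omega',\sigma')$.
The isometries $(e^{i\alpha h'/n}Ue^{-i\alpha(\log\omega')/n})^{\ot n}$ and $U^{\ot n}e^{i\alpha\bar\sD'}$ have overlap $(\id+O(n^{-2}))^{\ot n}$, so their difference tends to zero in norm.
By Fourier inversion, $U[g(\cdot/n)]-U^{\ot n}g(\bar\sD')\to0$ for smooth compactly supported $g$.
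If $g$ is supported in $(-\infty,C)$, Lemma~\ref{lem:spec} therefore gives
\begin{equation}\label{eq:kill}
K_nU^{\ot n}g(\bar\sD')X_n\xi_n\to0\quad\text{for all contractions $X_n$ on $A^n$.}
\end{equation}

Let $\mathcal S$ be the set of block diagonal states with block weights $p$, and fix $\eta>0$.
Put $\mathcal B=\mathcal S$ if $\theta\notin\Pi$, and $\mathcal B=\{\vartheta\in\mathcal S:\|\vartheta-\theta\|_1\ge\eta\}$ otherwise.
By Lemma~\ref{lem:struct}, $I(\vartheta)<C$ on $\mathcal B$.
For $\omega'=(1-\kappa)\vartheta+\kappa\id/\dim A$ and $\sigma'=\omega'_B$ we have $\tr[\vartheta\sD']\to I(\vartheta)$ as $\kappa\to0$.
By compactness there are operators $\sD_1,\dots,\sD_q$ of the form $\sD'$ and a number $C'<C$ such that $\min_i\tr[\vartheta\sD_i]\le C'$ on $\mathcal B$.
Choose $0\le g\le1$ as in \eqref{eq:kill}, equal to one on $[-\max_i\|\sD_i\|,C']$, and let
\[
\Lambda_n=\prod_{i=1}^q\big(\id-g(\bar\sD_i)\big)\,,\qquad\text{so that}\qquad \id-\Lambda_n=\sum_ig(\bar\sD_i)\prod_{i'>i}\big(\id-g(\bar\sD_{i'})\big)\,.
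\]
Then \eqref{eq:kill} gives $K_nU^{\ot n}(\id-\Lambda_n)\xi_n\to0$.

The rest is a standard mean-field argument (cf.~\cite{RW}).
Consider the $C^*$-algebra of bounded sequences of operators on the ranges of $\Gamma_{p_n}$, modulo null sequences.
Its norm is the limit superior of the norms.
The sequences $\bar G$, for block diagonal $G$, generate a commutative subalgebra, because $[\bar G,\bar G']=O(1/n)$.
Each character of this subalgebra is positive and unital, and so maps $\bar G$ to $\tr[\vartheta G]$ for some $\vartheta\in\mathcal S$.
If $\vartheta\in\mathcal B$, the character vanishes on $(\Lambda_n)$.
Hence $\|\Lambda_n\Gamma_{p_n}\|\to0$ if $\theta\notin\Pi$, and otherwise
$\limsup\|(\bar G-\tr[\theta G])\Lambda_n\Gamma_{p_n}\|\le\eta\|G\|$.
In the latter case, let $\eta$ tend to zero sufficiently slowly with $n$.
\end{proof}

\begin{lemma}\label{lem:upper}
Fix real $s_1,\dots,s_m$ and $\delta>0$.
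For $w\in\mathbb R_+^m$ let $\Theta(w)=\sup_{\theta\in\Pi,\,\tau}\sum_bw_bF_\theta(\tau,s_b-\delta)$.
There is a sequence $\eta_n\to0$ such that
\[
\Big\|\sum_bw_bK_bU^{\ot n}\xi_b\Big\|\le\Theta(w)+\eta_n\|w\|_2
\]
for all $w$, all types $p$, all unit vectors $\xi_b=\Gamma_p\xi_b$, and all contractions $K_b:A'B^n\to\cG$ with $\beta(K_b,\xi_b)\le\exp(-nC-s_b\sqrt n+2n^{1/4})$.
\end{lemma}
\begin{proof}
Suppose that along some sequence of $n$, with $\|w\|_2=1$, the left side exceeds $\Theta(w)$ by a fixed margin.
We suppress the index $n$ where possible.
Since $\Theta$ is continuous, after passing to a subsequence we may take $w$ fixed and the types convergent.
By Lemma~\ref{lem:loc} the limiting state $\theta$ lies in $\Pi$, and we may replace $\xi_b$ by $\xi_b'$.
We may also assume $\|\xi_b'\|^2\to c_b\le1$.

\emph{Cutting off the frequencies.}
From now on take $(\omega',\sigma')=(\omega,\sigma)$, and write $h=\log\omega_E-\log\sigma$.
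Let
\[
\tilde U(\alpha)=e^{i\alpha h}Ue^{-i\alpha(\log\omega+\sD)}\,,\qquad \tilde U_n(\alpha)=\tilde U(\alpha/\sqrt n)^{\ot n}\,\Gamma_p\,.
\]
The operator $\sD$ commutes with $\omega$, and on the range of $\Gamma_p$ its average $\bar\sD$ is a number $C_p\le C$.
Put $\tilde U_n[g]=\sum_\lambda g\big((\lambda-nC_p)/\sqrt n\big)U_\lambda\Gamma_p$.
If $g(z)=\int\hat g(\alpha)e^{i\alpha z}d\alpha$ with $\hat g\in L^1$, then $\tilde U_n[g]=\int\hat g(\alpha)\tilde U_n(\alpha)d\alpha$.

The derivative of $\tilde U$ at zero is $i\Delta$, where $\Delta=hU-U(\log\omega+\sD)$, and \eqref{eq:kkt} says that $U^*\Delta=0$.
The $n$ terms in the derivative of $\tilde U_n$ thus have orthogonal ranges, and $\|\tilde U_n'(\alpha)\|\le\|\Delta\|$.
Let $\chi$ be a smooth step, rising from zero at $1$ to one at $2$.
The function $\kappa(z)=\chi(z)/z$ and its derivative are square integrable, so $\hat\kappa\in L^1$.
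For $z_0>0$ we obtain
\[
\big\|\tilde U_n[\chi(\cdot/z_0)]\big\|=\frac1{z_0}\Big\|\int\hat\kappa(\alpha)\,\tilde U_n'(\alpha/z_0)\,d\alpha\Big\|\le\frac{\|\hat\kappa\|_1\|\Delta\|}{z_0}\,.
\]
Let $\chi_b$ be a smooth step from zero at $s_b-\delta$ to one at $s_b-\delta/2$.
Lemma~\ref{lem:spec} gives $K_b\tilde U_n[1-\chi_b]\xi_b'\to0$.
For large $z_0$, the function $g_b=\chi_b-\chi(\cdot/z_0)$ is smooth and compactly supported, with values in $[0,1]$.
The vectors $u_b=\tilde U_n[g_b]\xi_b'$ satisfy
\begin{equation}\label{eq:cut}
\limsup_n\|K_bU^{\ot n}\xi_b'-K_bu_b\|=O(1/z_0)\,.
\end{equation}

\emph{The state of the exposed observables.}
For $Y_1,\dots,Y_q\in\cY$, expand on a single copy:
\begin{equation}\label{eq:single}
\tilde U(\alpha'/\sqrt n)^*\,e^{iY_1/\sqrt n}\cdots e^{iY_q/\sqrt n}\,\tilde U(\alpha/\sqrt n)=\id+G/n+O(n^{-3/2})\,.
\end{equation}
The term of order $n^{-1/2}$ vanishes as an operator, since $U^*Y_aU=0$ and $U^*\Delta=0$.
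The operator $G$ is block diagonal.
The $n$th tensor power of \eqref{eq:single} is $e^{\bar G}+o(1)$ in norm, so by Lemma~\ref{lem:loc} its expectation in $\xi_b'$ tends to $c_be^{\tr[\theta G]}$.

To identify this number, evaluate the same tensor power in $\ket\theta^{\ot n}$.
As $\tilde U(\alpha)\ket\theta=e^{i\alpha L}\psi$, equation \eqref{eq:clt} gives
\[
e^{\tr[\theta G]}=\bra\Omega e^{-i\alpha'Z}\,W(Y_1\psi)\cdots W(Y_q\psi)\,e^{i\alpha Z}\ket\Omega\,.
\]
Now integrate over $\alpha$ and $\alpha'$, using dominated convergence.
For every Weyl polynomial $\sP$ with letters in $\cY$, and with $\Omega^b=\Omega_{s_b-\delta}$, we find
\begin{equation}\label{eq:dom}
\lim_n\|\sP_nu_b\|^2=c_b\|\sP_\infty g_b(Z)\Omega\|^2\le\|\sP_\infty\Omega^b\|^2\,.
\end{equation}
The inequality holds because $Z$ commutes with $\sP_\infty$.

\emph{Transferring the decoders to the model.}
Take limits along a fixed free ultrafilter.
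For two such polynomials $\sP$ and $\sP'$, set
\[
\bra{\sP_\infty\Omega^b}\,X_{bb'}\,\ket{\sP'_\infty\Omega^{b'}}=\lim_n\ip{K_b\sP_nu_b}{K_{b'}\sP'_nu_{b'}}\,.
\]
By \eqref{eq:dom} this is a well-defined bounded form.
Extending it by zero off the closed spans of the vectors $\sP_\infty\Omega^b$ and $\sP'_\infty\Omega^{b'}$ defines an operator $X_{bb'}$ on $\fF$.
The matrix $X=(X_{bb'})$ is positive, and $X_{bb}\le\id$.
The spans are invariant under $W(Y\psi)$, and the unitaries $W_n(Y)$ act on $E^n$ and so commute with the $K_b$.
Therefore each $X_{bb'}$ commutes with $W(v)$ for $v\in\cK$.

The columns $\hat K_b$ of $X^{1/2}$ are thus admissible, with $\hat K_b^*\hat K_{b'}=X_{bb'}$.
Choosing $\tau$ parallel to $\sum_bw_b\hat K_b\Omega^b$ shows that
\[
\lim_n\Big\|\sum_bw_bK_bu_b\Big\|=\Big\|\sum_bw_b\hat K_b\Omega^b\Big\|\le\Theta(w)\,.
\]
For large $z_0$, this and \eqref{eq:cut} contradict the assumed margin.
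\end{proof}

\subsection{Hiding everything else}
An admissible operator has to commute only with the exposed observables, whereas an operation of Bob commutes with all observables of the environment.
To bridge the difference, Alice perturbs her input by an amount $x$ which is in a wide superposition, and hands the register $x$ to Bob.
Shifting this register then has the effect of acting on the channel input after the fact.
The register works like a quantum reference frame~\cite{BRS}.

\begin{lemma}\label{lem:lower}
Fix $\theta\in\Pi$, nonzero $s_1,\dots,s_m$, admissible $\hat K_1,\dots,\hat K_m:\fF\to\fF\ot\mathbb C^d$, and $\eta>0$.
There is a finite set $\cX$ such that for all large $n$ there are unit vectors $\xi_x$ on $(A'A)^n$, projectors $T_{bx}$ on $(A'B)^n$, and contractions $K_b:\mathbb C^\cX\ot(A'B)^n\to\cG$ with the following properties.
With $\psi_x=U^{\ot n}\xi_x$,
\begin{equation}\label{eq:typeII}
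\tr[T_{bx}(\psi_{x,A'^n}\ot\psi_{x,B^n})]\le\poly(n)\,e^{-nC-s_b\sqrt n}\,,
\end{equation}
and the vectors $\zeta_b=|\cX|^{-1/2}\sum_xK_b(\ket x\ot T_{bx}\psi_x)$ satisfy
$|\ip{\zeta_b}{\zeta_{b'}}-\ip{\hat K_b\Omega_{s_b}}{\hat K_{b'}\Omega_{s_{b'}}}|\le\eta$.
\end{lemma}
\begin{proof}
Discard the blocks with $p_j=0$, so that $\psi_{A'}$, $\psi_B$, and $\psi_E$ have full rank.

\emph{Admissible operators.}
Let $\mathcal J\subset\fn$ consist of the vectors $(\id-UU^*)X\psi$, for block diagonal Hermitian $X$ on $A'B$.
We claim that $\cK'\subset\mathcal J$, with complements taken in $\fn$.
Since $\mathcal J''=\mathcal J$ in finite dimension, it suffices to show $\mathcal J'\subset\cK$.

If $v\in\mathcal J'$, then $\ip v{X\psi}$ is real for all such $X$.
Regard the $j$th blocks of $v$ and $\psi$ as matrices $\mathsf v$ and $\mathsf p$, with rows indexed by $A_j'B$ and columns by $E_j$.
The condition reads $\mathsf p\mathsf v^*=\mathsf v\mathsf p^*$.
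As $\mathsf p^*\mathsf p$ is invertible, this gives $\mathsf v=\mathsf p\mathsf y$ for some matrix $\mathsf y$, and then $\mathsf y=\mathsf y^*$.
So $v=Y\psi$ for a block diagonal Hermitian $Y$ on $E$.
Finally, $v\in\fn$ means $U^*YU\ket\theta=0$.
Because $\theta$ has full rank, $Y\in\cY$, which proves the claim.

Let $\tilde K_b=\left(\begin{smallmatrix}0&\hat K_b^*\\ \hat K_b&0\end{smallmatrix}\right)$ on $\fF\ot\mathbb C^{1+d}$.
By (F3) and the Kaplansky density theorem, $\arcsin\tilde K_b$ is a strong limit of uniformly bounded self-adjoint operators of the form
\[
\sH_b=\sum_{a=1}^q\big(W(w_a)\ot c_{ab}+W(w_a)^*\ot c_{ab}^*\big)\,,\qquad w_a\in\cK'\,,
\]
with matrices $c_{ab}$.
Their sines converge strongly to $\tilde K_b$.
At the cost of an arbitrarily small error, we may therefore assume that $\hat K_b$ is the lower left block of $\sin\sH_b$.
By the claim, $X_a\psi=v_a+w_a$ for some block diagonal Hermitian $X_a$ on $A'B$, where $v_a=UU^*X_a\psi$ is orthogonal to $\fn$.
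Subtracting a constant, we may assume $\bra\psi X_a\ket\psi=0$.

\emph{Inputs.}
Let $\cX=\{1,\dots,N\}^q$.
For $x\in\mathbb Z^q$ put $G_x=\sum_ax_aU^*X_aU$ and $v(x)=\sum_ax_av_a$, and define
\[
\xi_x=W_n(G_x)\ket\theta^{\ot n}\,,\qquad\text{so that}\qquad\psi_x=W_n(UG_xU^*)\,\psi^{\ot n}\,.
\]
We compare vectors on $(A'BE)^n$ with vectors in $\fF(A'BE)=\fF(\fn^\perp)\ot\fF$.
Write $u_n\rightsquigarrow u$ if $\limsup_n\|u_n-\sP_n\psi^{\ot n}\|+\|u-\sP_\infty\Omega\|$ can be made arbitrarily small by the choice of a Weyl polynomial $\sP$.
This relation is linear and stable under norm approximation.
It implies $W_n(X)u_n\rightsquigarrow W(X\psi)u$, and by \eqref{eq:clt} it implies convergence of inner products.
For instance, $\psi_x\rightsquigarrow W(v(x))\Omega\ot\Omega$.

\emph{Tests.}
Fix $x$, and write $\psi_x=\varphi^{\ot n}$, where $\varphi=\psi+O(n^{-1/2})$.
Define $L'$ like $L$, but from the marginals of $\varphi$, and let $Z_n=n^{-1/2}\sum_iL'_i$.
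Then $L'-L=O(n^{-1/2})$, while
\[
\bra\varphi L'-L\ket\varphi=D(\varphi_E,\psi_E)-D(\varphi_{A'},\psi_{A'})-D(\varphi_B,\psi_B)=O(1/n)\,.
\]
Hence $\bra\varphi e^{-i\alpha L/\sqrt n}e^{i\alpha L'/\sqrt n}\ket\varphi=1+O(n^{-3/2})$, and $e^{i\alpha Z_n}\psi_x\rightsquigarrow W(v(x))\Omega\ot e^{i\alpha Z}\Omega$.
In particular the law of $Z_n$ converges to that of $Z$, which has no atom away from zero.
Approximating an indicator function by trigonometric polynomials in $L^2$ of this law gives
\[
\{Z_n\ge s\}\psi_x\rightsquigarrow W(v(x))\Omega\ot\Omega_s\qquad(s\ne0)\,.
\]

This projector acts on $E^n$, but Bob can imitate it by a variant of Li's test~\cite{Li}.
Let $P^c$ be the eigenprojector of $\psi_{x,A'^n}\ot\psi_{x,B^n}$ with eigenvalue $c$.
Then
\[
\{Z_n\ge s\}=\sum_cP^c\ot Q^c_s\,,\qquad Q_s^c=\{\psi_{x,E^n}\ge c\,e^{nC+s\sqrt n}\}\,,
\]
and $Q_s^c$ has rank at most $e^{-nC-s\sqrt n}/c$.
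Let $T^c\le P^c$ project onto the support of Bob's marginal of $(P^c\ot Q^c_{s_b})\psi_x$, and put $T_{bx}=\sum_cT^c$.
The rank of $T^c$ is at most that of $Q^c_{s_b}$, which gives \eqref{eq:typeII}.

By construction $T_{bx}$ fixes $\{Z_n\ge s_b\}\psi_x$.
For $s<s_b$, the marginal of $(P^c\ot(\id-Q^c_s))\psi_x$ on $E^n$ has eigenvalues at most $c\,e^{nC+s\sqrt n}$, and so does Bob's marginal.
Thus $\|T_{bx}\{Z_n<s\}\psi_x\|^2\le\poly(n)e^{-(s_b-s)\sqrt n}$.
Letting $s\uparrow s_b$ we conclude that
\begin{equation}\label{eq:test}
T_{bx}\psi_x\rightsquigarrow W(v(x))\Omega\ot\Omega_{s_b}\,.
\end{equation}

\emph{Bob's correction.}
On $\ell^2(\mathbb Z^q)$ define the unitaries $J_a\ket x=e^{i\im\ip{v_a}{v(x)}}\ket{x+e_a}$, where $e_a$ is the $a$th unit vector.
Let $\sH_{b,n}$ be $\sH_b$ with $W(w_a)$ replaced by $J_a\ot W_n(X_a)$.
It is self-adjoint, bounded uniformly in $n$, and does not act on $E^n$.
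Let $K_b$ be the lower left block of $\sin\sH_{b,n}$, restricted to $x\in\cX$.
These contractions have finite-dimensional ranges, whose span we take as $\cG$.

Under $\rightsquigarrow$, applied componentwise in $x$, the operator $J_a\ot W_n(X_a)$ becomes $\Sigma_a\ot W(w_a)$, where $\Sigma_a=J_a\ot W(v_a)$.
By \eqref{eq:test}, the vector to which $K_b$ is applied becomes $\chi_N\ot\Omega_{s_b}$, where
\[
\chi_N=N^{-q/2}\sum_{x\in\cX}\ket x\ot W(v(x))\Omega\,.
\]
By \eqref{eq:weyl}, $\Sigma_a$ maps the term labelled $x$ exactly to the term labelled $x+e_a$.
Hence $\|\Sigma_a^{\pm1}\chi_N-\chi_N\|^2=2/N$.
Now expand the sine in its power series, which converges uniformly in $n$ and $N$.
As $n\to\infty$, the inner products of the $\zeta_b$ tend to those of certain vectors whose distance from $\chi_N\ot\hat K_b\Omega_{s_b}$ vanishes as $N\to\infty$.
Fixing $N$ large enough completes the proof.
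\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Apply the notation of Section~\ref{sec:red} to $\rho^{\ot k_n}$, and draw $t$ from $\pi$.
The logarithm of the eigenvalue $\pi_t/M_t$ is a sum of $k_n$ i.i.d.\ variables.
Since $|\mathcal T|=\poly(n)$, we have $\log\pi_t=O(\log n)$ with probability tending to one.
Therefore $s(t)\coloneqq(2\log M_t-nC)/\sqrt n$ converges in distribution to $S-r$.

Fix $\delta>0$.
Choose $s_1<\dots<s_{m+1}$ with gaps at most $\delta$, none an atom of $S-r$, such that $S-r\in[s_1,s_{m+1})$ with probability at least $1-\delta$.
Say that $t$ lies in bin $b$ if $s(t)\in[s_b,s_{b+1})$.
The weight of this bin tends to $q_b=\Pr[S-r\in[s_b,s_{b+1})]$.

\emph{Converse.}
Take any code and apply Proposition~\ref{prop:conv}.
By convexity of the norm, we may replace the average over each bin by a suitable member of that bin.
The fidelity is thus at most
\[
\Big\|\sum_bq_bK_bU^{\ot n}\xi_b\Big\|+\delta+o(1)\,,\qquad\text{where}\quad\beta(K_b,\xi_b)\le e^{-nC-s_b\sqrt n}\,,
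\]
with $K_b=0$ for empty bins.
Decompose $\xi_b$ by type and put $a_{pb}=\|\Gamma_p\xi_b\|$, so that $\sum_pa_{pb}^2=1$.
Different types give orthogonal vectors, since $E^n$ records the type.
Components with $a_{pb}<\exp(-n^{1/4})$ may be dropped at total cost $o(1)$.
After normalization, the others meet the hypothesis of Lemma~\ref{lem:upper}.
With $w^p=(q_ba_{pb})_b$ we have $\sum_p\|w^p\|_2^2\le1$, so the norm above is at most $(\sum_p\Theta(w^p)^2)^{1/2}+o(1)$.

Write this square root as $\sum_p\sqrt{\nu_p}\,\Theta(w^p)$ for a probability vector $\nu$.
Choose $(\theta_p,\tau_p)$ so close to optimal in $\Theta(w^p)$ that the total error is $o(1)$, and let $f$ be the resulting profile.
By the Cauchy--Schwarz inequality and the monotonicity of $f$,
\[
\sum_bq_b\sum_pa_{pb}\sqrt{\nu_p}\,F_{\theta_p}(\tau_p,s_b-\delta)\le\sum_bq_bf(s_b-\delta)\le\E f(S-r-2\delta)\,.
\]
Hence $\limsup F^\star\le\Psi(r+2\delta)+\delta$.

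\emph{Achievability.}
By (F1), $\lceil n^{1/4}\rceil$ channel uses provide a noiseless channel of dimension $\poly(n)$, up to vanishing error.
Setting them aside does not change $r$, so we may use Proposition~\ref{prop:ach} with any fixed $\cX$.

Take a profile $f$ with data $(\nu_i,\theta_i,\tau_i)$, and nonzero thresholds $s_b'\in(s_{b+1},s_{b+1}+\delta]$.
Choose nonnegative unit vectors $(a_{ib})_i$ and admissible $\hat K_{ib}$, in the model of $\theta_i$, such that
\[
\sum_ia_{ib}\sqrt{\nu_i}\,\ip{\tau_i}{\hat K_{ib}\Omega_{s_b'}}\ge f(s_b')-\delta\,.
\]
For each $i$, Lemma~\ref{lem:lower} supplies a set $\cX_i$ with its inputs, tests, and contractions.
Let $\cX$ be the disjoint union of the $\cX_i$.
For $t$ in bin $b$ and $x\in\cX_i$, take $c_{tx}=a_{ib}|\cX_i|^{-1/2}$ and the test for threshold $s_b'$.
Let $K_t$ be the direct sum over $i$ of the corresponding contractions.
For all other $t$ take $T_{tx}=0$.

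Since $s_b'>s_{b+1}$, \eqref{eq:typeII} makes the error term of Proposition~\ref{prop:ach} vanish in the limit.
As $\eta$ in Lemma~\ref{lem:lower} is arbitrary,
\[
\liminf F^\star\ge\Big(\sum_i\Big\|\sum_bq_ba_{ib}\hat K_{ib}\Omega_{s_b'}\Big\|^2\Big)^{1/2}\ge\sum_bq_bf(s_b')-\delta\ge\E f(S-r+2\delta)-2\delta\,.
\]
Hence $\liminf F^\star\ge\Psi(r-2\delta)-2\delta$.
Letting $\delta\to0$ proves the first statement.

\emph{Inversion.}
Let $V(\rho)>0$.
Shifts of the law of $S$ are continuous in total variation, so $\Psi$ is continuous.
The choice $\tau=\Omega$, $\hat K=\id$ gives $\Psi(r)\ge\Pr[S\le r+Z]$, so $\Psi$ is positive and tends to one at $+\infty$.
All profiles satisfy $f(s)^2\le\sup_\theta\Pr[Z\ge s]$.
This tends to zero as $s\to\infty$, since $V_\theta$ is bounded, so $\Psi$ tends to zero at $-\infty$.

For strict monotonicity, fix $r<r'$ and let $\Phi_{\rm s}$ be the distribution function of $S$.
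Any profile agrees almost everywhere with $s\mapsto\Pr[T\ge s]$ for a random variable $T\in[-\infty,\infty)$, and then $\E f(S-r)=\E\,\Phi_{\rm s}(T+r)$.
Put $c=\Psi(r)/4$.
Choose $z_0$, independently of $f$, such that $\Phi_{\rm s}(r-z_0)\le c$ and $\Pr[T>z_0]\le c$.
If $\E f(S-r)\ge3c$, then $\Pr[|T|\le z_0]\ge c$.
Replacing $r$ by $r'$ then gains at least $c\min_{|z|\le z_0}(\Phi_{\rm s}(z+r')-\Phi_{\rm s}(z+r))>0$.
Thus $\Psi(r')>\Psi(r)$.
The expansion \eqref{eq:main} now follows from the monotonicity of $F^\star$ in $k$. \qed

\begin{remark}[Known endpoints]
For a noiseless channel, $Z=0$ and $\Psi(r)=\Pr[S\le r]$.
This is the second-order term of \eqref{eq:AR}.
For a maximally mixed source, $S=0$ and $\Psi(r)^2=\sup_\theta\Pr[Z\ge-r]$.
This is the channel coding result of~\cite{DTW,EA1,EA2}.
The exposed observables matter only when source and channel both fluctuate.
\end{remark}

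\section{Application to particular channels}\label{sec:app}
Throughout this section $V(\rho)>0$, $C>0$, and $\Pi$ consists of a single state $\theta$.
By Lemma~\ref{lem:struct} the last condition holds whenever there is only one block, for example when $\cN^*$ is surjective.
Write $V=V_\theta$.
For $0\le V_1\le V$, let $Z_1$ and $Z_2$ be centered Gaussian variables of variances $V_1$ and $V-V_1$, independent of each other and of $S$, and define
\[
\Psi_{V_1}(r)^2=\E_{Z_1}\Big[\Big(\E_S\sqrt{\Pr\nolimits_{Z_2}[S\le r+Z_1+Z_2]}\Big)^2\Big]\,.
\]
This describes an environment that learns $Z_1$ and nothing about $Z_2$.
Gaussian-mixture profiles of a related kind appear in privacy amplification with classical side information~\cite{BCT}.

\begin{theorem}\label{thm:closed}
Let $V_{\mathbb R}$ be the squared norm of the real-orthogonal projection of $\ell$ onto $\cK$, and $V_{\mathbb C}$ that of its orthogonal projection onto the complex span of $\cK$.
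Then $\Psi_{V_{\mathbb C}}\le\Psi\le\Psi_{V_{\mathbb R}}$.
In particular, with $S'$ an independent copy of $S$,
\begin{align}
\ell\in\cK\quad&\Longrightarrow\quad\Psi(r)^2=\Psi_V(r)^2=\Pr[\max(S,S')\le r+Z]\,,\label{eq:exposed}\\
\ell\perp\cK\quad&\Longrightarrow\quad\Psi(r)=\Psi_0(r)=\E_S\sqrt{\Pr\nolimits_Z[S\le r+Z]}\,.\label{eq:hidden}
\end{align}
In all cases $\Psi_V\le\Psi\le\Psi_0$, and $\Psi_V<\Psi_0$ everywhere if $V>0$.
\end{theorem}
\begin{proof}
Let $\ell_1$ be either of the two projections, and let $\ell_2=\ell-\ell_1$.
In both cases $\ip{\ell_1}{\ell_2}=0$; for the real projection this uses that $\ip v\ell$ is real on $\cK$.
So $Z_i=Z(\ell_i)$ commute and are independent in the vacuum.
Put $g_s(z)=\Pr[z+Z_2\ge s]$.

For the lower bound take the complex projection.
For $v\in\cK$, the operator $W(v)$ commutes with $Z_1$ and acts on a different tensor factor of $\fF$ than $Z_2$.
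It therefore has the same expectation in $\Omega_s$ as in $\Omega_s'=\sqrt{g_s(Z_1)}\,\Omega$.
By \eqref{eq:weyl}, the map $W(v)\Omega_s\mapsto W(v)\Omega_s'$ extends to an admissible partial isometry.
Taking $\tau$ parallel to $\E\,\Omega'_{S-r}$ gives $\Psi(r)\ge\|\E\,\Omega'_{S-r}\|=\Psi_{V_{\mathbb C}}(r)$.

For the upper bound take the real projection.
Since $\theta$ is unique, any profile is dominated by $F_\theta(\tau,\cdot)$ with $\tau=\bigoplus_i\sqrt{\nu_i}\tau_i$.
Admissible operators intertwine the spectral projectors of $Z_1$, because $\ell_1\in\cK$.
Apply the Cauchy--Schwarz inequality on each cell of a partition of the spectrum, and take the infimum over partitions.
This bounds $F_\theta(\tau,s)$ by the classical fidelity between the laws of $Z_1$ in $\tau$ and in $\Omega_s$.
That fidelity is $\E[y(Z_1)\sqrt{g_s(Z_1)}]$, where $y^2$ is the density, relative to the vacuum law, of the absolutely continuous part of the law in $\tau$.
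Averaging over $s=S-r$ and using $\E\,y(Z_1)^2\le1$ gives $\Psi\le\Psi_{V_{\mathbb R}}$.

Finally, the choice $\hat K=\id$ and the bound $F_\theta(\tau,s)\le\|\Omega_s\|$ give
\[
\Psi_V(r)=\|\E\,\Omega_{S-r}\|\le\Psi(r)\le\E\|\Omega_{S-r}\|=\Psi_0(r)\,.
\]
If $V>0$, no two of the vectors $\Omega_s$ are parallel, so the outer terms differ.
\end{proof}

Formula \eqref{eq:exposed} applies whenever $\ell=Y\psi$ for some block diagonal Hermitian $Y$ on $E$.
Indeed, after setting $Y$ to zero on unused blocks, $U^*\ell=0$ forces $Y\in\cY$.
This covers the depolarizing and dephasing channels, where $\psi_{A'}$ and $\psi_B$ are maximally mixed.
It covers the erasure channel, where $\psi_{A'}$ is maximally mixed and $\log\psi_B$ is a function of the erasure flag, which $E$ also holds.
It also covers classical channels with a unique optimal input distribution, since there $E$ holds both input and output.

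Formula \eqref{eq:hidden} applies whenever $\cY=\{0\}$.
This says that, for each $\cN_j$, the products $O_a^*O_b$ of its Kraus operators are linearly independent, which is Choi's criterion for an extreme channel~\cite{Choi}.

The amplitude damping channel with parameter $\gamma\in(0,1)$ is an example.
Here $U\ket0=\ket{00}$ and $U\ket1=\sqrt{1-\gamma}\ket{10}+\sqrt\gamma\ket{01}$ on $BE$.
There is one block, so the optimal input is unique and of full rank.
By phase covariance it is $\operatorname{diag}(1-p,p)$, with $0<p<1$.
Only the input $\ket1$ contributes to $\ell=(\id-UU^*)hU\ket\theta$, and the variance of $h$ in $U\ket1$ gives
\begin{equation}\label{eq:ad}
V=p\,\gamma(1-\gamma)\log^2\Big(1+\frac{1-p}{\gamma(1-\gamma)p^2}\Big)>0\,.
\end{equation}

\begin{cor}\label{cor:two}
There is a qubit Pauli channel with the same $C$ and $V$ as the amplitude damping channel at $\gamma=1/2$.
For every source with $V(\rho)>0$ and every $\eps\in(0,1)$, the value of $k^\star(n,\eps)$ for the damping channel exceeds that for the Pauli channel by $c\sqrt n+o(\sqrt n)$, with $c>0$.
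\end{cor}
\begin{proof}
At $\gamma=1/2$ we have $I(\theta)=H(\theta)$, so $p=1/2$, $C=\log2$, and $V=\frac12\log^23<0.61$.
A Pauli channel with error distribution $P$ has $C=2\log2-H(P)$ and $V=V(P)$.
For $u\in[0,1/3]$ take $P=(1-x,x(1-2u),xu,xu)$, where $x\in(0,1/2]$ is the unique solution of $H(P)=\log2$.
It depends continuously on $u$.
At $u=0$ we have $V(P)=0$.
At $u=1/3$ we have $0.18<x<0.2$, so
\[
V(P)=x(1-x)\log^2\frac{3(1-x)}x>0.18\cdot0.82\cdot\log^212>0.9\,.
\]
Some $u>0$ therefore matches the dispersions.
There $x<1/2$, so $\cN^*$ is invertible, and the optimal input is unique and maximally mixed.
The Pauli channel obeys \eqref{eq:exposed} and the damping channel obeys \eqref{eq:hidden}.
The claim follows from $\Psi_V<\Psi_0$ and \eqref{eq:main}.
\end{proof}

\begin{cor}\label{cor:noise}
For every source with $V(\rho)>0$ and every $\eps\in(0,1)$ there is a $\gamma_0>0$ such that the following holds for $0<\gamma<\gamma_0$.
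With entanglement assistance in both cases, $n$ uses of the amplitude damping channel carry $c\sqrt n+o(\sqrt n)$ more copies of the source than $\lceil nC/(2\log2)\rceil$ noiseless qubits, with $c>0$.
\end{cor}
\begin{proof}
Put $z=\Phi^{-1}(\sqrt{1-\eps})$.
By Theorem~\ref{thm:main}, the noiseless qubits achieve $2H(\rho)k^\star=nC-\sqrt{nV_{\rm s}}\,z+o(\sqrt n)$.
So we have to show that $\Psi(\sqrt{V_{\rm s}}\,z)>\Phi(z)$ for the damping channel.

Let $\Xi$ be independent of $S$, with distribution function $\sqrt\Phi$.
It is integrable, and $\E\,\Xi<0$ because $\sqrt\Phi>\Phi$.
Formula \eqref{eq:hidden} reads $\Psi(r)=\Pr[S+\sqrt V\,\Xi\le r]$.
With $u=\sqrt{V/V_{\rm s}}$, this gives
\[
\Psi(\sqrt{V_{\rm s}}\,z)=\E\,\Phi(z-u\,\Xi)=\Phi(z)-u\,\Phi'(z)\,\E\,\Xi+o(u)\,,
\]
which exceeds $\Phi(z)$ for small $u>0$.
As $\gamma\to0$, continuity gives $p\to1/2$ and $C\to2\log2$.
By \eqref{eq:ad}, $u$ tends to zero through positive values.
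\end{proof}

In the classical law $\Pr[S\le r+Z]$, channel dispersion is harmful at every error below one half.
The gain in Corollary~\ref{cor:noise} arises because an eigenspace that gets through with probability $q$ contributes $\sqrt q$ to the fidelity, provided the environment cannot tell that the channel performed well.

\begin{remark}[Separate coding]
Let $V>0$.
Consider compressing to dimension $M$, with $2\log M=nC+s\sqrt n$, and then using a channel code conjugated by a shared random unitary from a 2-design.
This is the analogue of the random relabelling in~\cite{YH}.
The link is then depolarizing, so the squared fidelity is at most the product of those of the two stages, up to $o(1)$.
By \eqref{eq:AR} and~\cite{EA1,EA2}, it is asymptotically at most $\max_s\Pr[S\le r+s]^2\Pr[Z\ge s]$.
By Markov's inequality, which is strict here, this is less than $\E_Z\big[\Pr_S[S\le r+Z]^2\big]=\Psi_V(r)^2$.
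Such schemes are therefore suboptimal at second order.
Table~\ref{tab} compares the various laws at a point where all are elementary.
\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
separate coding & noiseless link & formula \eqref{eq:exposed} & formula \eqref{eq:hidden} & classical law\\
\hline
$4/27$ & $1/4$ & $1/3$ & $4/9$ & $1/2$\\
\hline
\end{tabular}
\caption{\label{tab}Limiting squared fidelity (success probability in the last column) at $r=0$. All noisy channels have $V=V_{\rm s}$.}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{DHW} N.~Datta, M.-H.~Hsieh, and M.~M.~Wilde, ``Quantum rate distortion, reverse Shannon theorems, and source-channel separation'', arXiv:1108.4940.
\bibitem{Schumacher} B.~Schumacher, ``Quantum coding'', Phys.\ Rev.\ A \textbf{51}, 2738 (1995).
\bibitem{BSST} C.~H.~Bennett, P.~W.~Shor, J.~A.~Smolin, and A.~V.~Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem'', IEEE Trans.\ Inf.\ Theory \textbf{48}, 2637 (2002).
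\bibitem{AR} D.~Abdelhadi and J.~M.~Renes, ``On the second-order asymptotics of the partially smoothed conditional min-entropy \& application to quantum compression'', arXiv:1905.08268.
\bibitem{ABJT} A.~Anshu, M.~Berta, R.~Jain, and M.~Tomamichel, ``Partially smoothed information measures'', arXiv:1807.05630.
\bibitem{DL} N.~Datta and F.~Leditzky, ``Second-order asymptotics for source coding, dense coding and pure-state entanglement conversions'', IEEE Trans.\ Inf.\ Theory \textbf{61}, 582 (2015).
\bibitem{FG} O.~Farber and G.~Gour, ``Classical communication helps single-shot quantum compression'', arXiv:2610.14785.
\bibitem{DTW} N.~Datta, M.~Tomamichel, and M.~M.~Wilde, ``On the second-order asymptotics for entanglement-assisted communication'', arXiv:1405.1797.
\bibitem{EA1} ``Second-order entanglement-assisted classical capacity'', arXiv:2612.20511.
\bibitem{EA2} ``Second-order duality of entanglement-assisted quantum channel coding and simulation'', arXiv:2612.24957.
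\bibitem{WIK} D.~Wang, A.~Ingber, and Y.~Kochman, ``The dispersion of joint source-channel coding'', arXiv:1109.6310.
\bibitem{KV} V.~Kostina and S.~Verd\'u, ``Lossy joint source-channel coding in the finite blocklength regime'', arXiv:1209.1317.
\bibitem{YH} R.~Yaguchi and M.~Hayashi, ``Second order analysis for joint source-channel coding with general channel and Markovian source'', IEEE Trans.\ Inf.\ Theory \textbf{65} (2019).
\bibitem{KHLSS} Z.~Baghali Khanian, M.~Hayashi, D.~Leung, F.~Salek, and G.~Smith, ``Joint source-channel coding over classical-quantum channels: second-order asymptotics and logarithmic terms'', arXiv:2612.47863.
\bibitem{Uhlmann} A.~Uhlmann, ``The `transition probability' in the state space of a $*$-algebra'', Rep.\ Math.\ Phys.\ \textbf{9}, 273 (1976).
\bibitem{GVV} D.~Goderis, A.~Verbeure, and P.~Vets, ``Non-commutative central limits'', Probab.\ Theory Relat.\ Fields \textbf{82}, 527 (1989).
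\bibitem{vDH} W.~van Dam and P.~Hayden, ``Universal entanglement transformations without communication'', Phys.\ Rev.\ A \textbf{67}, 060302 (2003).
\bibitem{Araki} H.~Araki, ``A lattice of von Neumann algebras associated with the quantum theory of a free Bose field'', J.\ Math.\ Phys.\ \textbf{4}, 1343 (1963).
\bibitem{Petz} D.~Petz, ``Monotonicity of quantum relative entropy revisited'', Rev.\ Math.\ Phys.\ \textbf{15}, 79 (2003).
\bibitem{MW} W.~Matthews and S.~Wehner, ``Finite blocklength converse bounds for quantum channels'', IEEE Trans.\ Inf.\ Theory \textbf{60}, 7317 (2014).
\bibitem{Harrow} A.~W.~Harrow, ``Coherent communication of classical messages'', Phys.\ Rev.\ Lett.\ \textbf{92}, 097902 (2004).
\bibitem{AJW} A.~Anshu, R.~Jain, and N.~A.~Warsi, ``Building blocks for communication over noisy quantum networks'', IEEE Trans.\ Inf.\ Theory \textbf{65}, 1287 (2019).
\bibitem{Sen} P.~Sen, ``Achieving the Han--Kobayashi inner bound for the quantum interference channel by sequential decoding'', arXiv:1109.0802.
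\bibitem{RW} G.~A.~Raggio and R.~F.~Werner, ``Quantum statistical mechanics of general mean field systems'', Helv.\ Phys.\ Acta \textbf{62}, 980 (1989).
\bibitem{BRS} S.~D.~Bartlett, T.~Rudolph, and R.~W.~Spekkens, ``Reference frames, superselection rules, and quantum information'', Rev.\ Mod.\ Phys.\ \textbf{79}, 555 (2007).
\bibitem{Li} K.~Li, ``Second-order asymptotics for quantum hypothesis testing'', Ann.\ Statist.\ \textbf{42}, 171 (2014).
\bibitem{BCT} M.~Berta, H.-C.~Cheng, and M.~Tomamichel, ``Second-order expansion of privacy amplification under $f$-divergence criteria'', arXiv:2609.11794.
\bibitem{Choi} M.-D.~Choi, ``Completely positive linear maps on complex matrices'', Linear Algebra Appl.\ \textbf{10}, 285 (1975).
\end{thebibliography}

\appendix
\section{Appendix}
Here we prove Lemma~\ref{lem:struct}.
The first step is the usual argument for the optimal output state.
The function $H(\theta)-H(\theta_E)$ is the conditional entropy of $B$ given $E$, and hence concave.
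Let $\theta^\star$ maximize $I$ and put $\sigma=\theta^\star_B$.
For any state $\theta$, let $\sigma_\kappa$ be the output of $(1-\kappa)\theta^\star+\kappa\theta$.
Concavity gives
\[
C\ge(1-\kappa)\big[C+D(\sigma,\sigma_\kappa)\big]+\kappa\big[I(\theta)+D(\theta_B,\sigma_\kappa)\big]\,,
\]
so the second bracket is at most $C$.
By lower semicontinuity,
\begin{equation}\label{eq:J}
J(\theta)\coloneqq I(\theta)+D(\theta_B,\sigma)=H(\theta)-H(\theta_E)-\tr[\theta_B\log\sigma]\le C\,.
\end{equation}
In particular $\sigma$ has full rank, since $\cN(\id)>0$.

Next we show that every maximizer $\omega_j$ of $J$ among the states on $A_j$ has full rank.
Let $P$ and $Q$ project onto the supports of $\omega_j$ in $A_j$ and of $\omega_{j,E}$ in $E_j$, so that $QU_jP=U_jP$.
Suppose $P^\perp\neq0$, and mix in $\vartheta=P^\perp/\tr P^\perp$ with weight $\kappa$.
The input entropy increases by $\kappa\log\frac1\kappa+O(\kappa)$.
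Pinching with respect to $Q$ shows that the entropy of $E$ increases by at most $\tr[Q^\perp\vartheta_E]\,\kappa\log\frac1\kappa+O(\kappa)$.
Maximality forces $\tr[Q^\perp\vartheta_E]=1$, and hence $QU_j=U_jP$.
Then $P$ commutes with $U_j^*X_BU_j$ for every $X$, which contradicts the irreducibility of $A_j$.

Since the dilation $U_j$ is minimal, $\omega_{j,E}$ has full rank as well, and $J$ is smooth at $\omega_j$.
Stationarity says that $U_j^*(\log\omega_{j,E}-\log\sigma)U_j-\log\omega_j$ is a multiple $C_j$ of the identity.
Taking the expectation in $\omega_j$ gives $C_j=J(\omega_j)\le C$.
This proves \eqref{eq:kkt}.

The maximizer is unique.
If $\vartheta$ is another one, it also has full rank, and the expectation of the same identity in $\vartheta$ reads
\[
C_j=J(\vartheta)+D(\vartheta,\omega_j)-D(\vartheta_E,\omega_{j,E})\,.
\]
The two relative entropies are therefore equal.
By (F4), the unitaries $u=\vartheta^{i\alpha}\omega_j^{-i\alpha}$ and $u'=\vartheta_E^{i\alpha}\omega_{j,E}^{-i\alpha}$ satisfy $U_j^*u'U_j=u$.
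Since $u'U_j$ and $U_ju$ are both isometries, this implies $u'U_j=U_ju$.
Thus $u$ commutes with every $U_j^*X_BU_j$ and is a scalar.
Differentiating at $\alpha=0$ gives $\vartheta=\omega_j$.

Finally, a unitary $\sum_je^{i\alpha_j}P_j$ on $A$ passes through $U$ to a unitary on $E$, so it leaves $I$ invariant.
As $I$ is concave, averaging $\theta^\star$ over these unitaries gives an element of $\Pi$.
For any $\theta=\bigoplus_jp_j\theta_j\in\Pi$, \eqref{eq:J} gives $\theta_B=\sigma$ and $C=J(\theta)=\sum_jp_jJ(\theta_j)$.
Hence $J(\theta_j)=C$ whenever $p_j>0$, which means $C_j=C$ and $\theta_j=\omega_j$. \qed

\end{document}
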